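\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\title{Signature features with visibility and no extra channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visibility transformation makes the absolute position and the iterated integrals of a path in $\R^d$ linearly accessible from one signature, at the price of one extra channel and one extra level. We show that the extra channel is unnecessary for every $d\ge2$. We construct an explicit transformation of paths in $\R^d$ into paths in $\R^d$ whose signature up to level $p+c_d$ linearly determines all features of position and increments of degree at most $p$, for all $p$ at once. The constant $c_d$ is at most $12$, and equals $1$ for $d\ge29$. The number of channels is optimal for every $d\geq 2$, and for $d\ge29$ the number of levels is optimal too.
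\end{abstract}

\section{Introduction}

Linear models on signature features are a standard tool for learning from streamed data. Their size is governed by the number of channels, since a path in $\R^d$ has about $d^p$ signature coordinates up to level $p$. The signature is also blind to translations, so when the location of a stream matters, the stream has to be transformed first. This paper asks how many channels and levels such a transformation must spend.

Wu, Ni, Lyons and Hudson \cite{WNLH}, developing the invisibility-reset transformation of \cite{Yang}, gave a solution with $d+1$ channels. Their main results \cite[Theorems 4 and 5]{WNLH} show that every signature coordinate of level $p$, and every monomial of degree $p$ in the initial position, appears at level $p+1$ after their visibility transformation. The usual alternative, which keeps $d$ channels, is to prepend a basepoint \cite{KL}; the two are compared in \cite{MFKL}. A basepoint loses information, however: it gives the same signature to the constant path at $x$ and to the segment from $0$ to $x$. Recent work removes redundant coordinates from time-augmented signatures \cite{BJA}, but $(d+1)^p$ of them remain. The behaviour of signatures under polynomial maps and under conjugation is studied in \cite{CP,DPR}. To our knowledge, no earlier transformation with $d$ channels recovers position and increments linearly with a bounded loss of levels.

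We construct one for every $d\ge2$ (Theorem \ref{thm:main}). The new path runs through a rescaled copy of the data, then through the data backwards, and then around a loop made of further copies and straight segments. It does not depend on the truncation level. For $d\ge29$ it loses one level, exactly as the visibility transformation does, and this determines all attainable combinations of channels and levels in those dimensions (Corollary \ref{cor:class}). The features are recovered as fixed linear combinations of coordinates, where \cite{WNLH} obtains single coordinates. This makes no difference to the functions that a linear model can represent.

Section \ref{sec:pre} fixes notation and states the problem. Section \ref{sec:main} gives the transformation and the main results, first for continuous paths and then for streams. Section \ref{sec:app} draws two consequences and Section \ref{sec:con} lists what remains open. The proofs of the theorems are in the Appendix.

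\section{Preliminaries in signatures}\label{sec:pre}

Paths are continuous, of finite length, and parameterised by $[0,1]$. In a concatenation $X*Y$, the path $Y$ is translated to start where $X$ ends. The reversal of $X$ is $\overleftarrow X$.

The standard basis vectors of $\R^d$ are called \emph{letters}. Words in them form a basis of the tensor algebra $T$. We write $|w|$ for the length of a word and $\la\xi,w\ra$ for its coefficient in a tensor series $\xi$. Let $\fL\subset T$ be the free Lie algebra on the letters, and let $G$ be the group of exponentials of Lie series. A linear map $M$ of $\R^d$ acts letter by letter on series, and preserves $\fL$ and $G$. The signature $S(X)$ is defined by
\[
\la S(X),e_{i_1}\cdots e_{i_n}\ra=\int_{0<t_1<\dots<t_n<1}\mathrm dX^{i_1}_{t_1}\cdots\mathrm dX^{i_n}_{t_n}.
\]
We use the following classical facts \cite{LCL,Reu}. The signature lies in $G$, a segment with increment $v$ has signature $e^v$, and
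\begin{equation}\label{eq:chen}
S(X*Y)=S(X)S(Y),\qquad S(\overleftarrow X)=S(X)^{-1},\qquad S(MX)=M(S(X)).
\end{equation}
The functions $X\mapsto\la S(X),w\ra$ are linearly independent, as one sees by differentiating the products $e^{t_1e_{i_1}}\cdots e^{t_ne_{i_n}}$ in $t_1,\dots,t_n$ at $0$.

Let $\cO_n$ be the span of the functions $g\mapsto\la g,w\ra$ on $G$ with $|w|=n$, and let $\cO=\bigoplus_n\cO_n$. The shuffle identity gives $\cO_m\cO_n\subset\cO_{m+n}$. Hence $\cO$ is the polynomial algebra in the coordinates of $\log g$ in any homogeneous basis of $\fL$, where a coordinate of level $n$ has degree $n$.

\subsection{Position and increments as features}

\begin{definition}
Let $\cF_p$ be the linear span of the path functions
\[
X\mapsto X_0^\alpha\,\la S(X),w\ra,\qquad |\alpha|+|w|\le p,
\]
where $X_0^\alpha$ is a monomial in the initial position. A map $\gamma$ from paths in $\R^d$ to paths in $\R^D$ has \emph{type $(D,c)$}, for an integer $c\ge0$, if for every $p\ge0$ each element of $\cF_p$ is a linear combination of the functions
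\[
X\mapsto\la S(\gamma(X)),w\ra,\qquad|w|\le p+c.
\]
We call $c$ the \emph{delay}.
\end{definition}

The coefficients of these combinations do not depend on $X$. Since $X_1-X_0$ is the first level of $S(X)$, the space $\cF_p$ also contains all products of degree at most $p$ that involve the tail position.

The visibility transformation $\gamma_{\mathbf I}$ of \cite{WNLH} satisfies $S(\gamma_{\mathbf I}(X))=e^{X_0}e^{e_{d+1}}S(X)$. For words $u,w$ without $e_{d+1}$, the coefficient of $u\,e_{d+1}w$ is therefore $\la e^{X_0},u\ra\la S(X),w\ra$. So $\gamma_{\mathbf I}$ has type $(d+1,1)$. The cases in which $u$ or $w$ is empty are the formulas of \cite[Theorem 5]{WNLH}.

\section{The twisted visibility transformation}\label{sec:main}

Section \ref{sec:cont} treats continuous paths, and Section \ref{sec:disc} describes the same construction on a finite stream.

\subsection{The continuous path of finite length}\label{sec:cont}

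An \emph{expression} $C(g,s,\tau)$, in variables $g\in G$, $s\in\R^m$ and $\tau\in\R$, is a finite product of factors
\[
M(g),\qquad M(g)^{-1},\qquad\exp(Ps+\tau v),
\]
where $M,P$ are fixed linear maps and $v$ is a fixed vector, which may differ from factor to factor. Its coefficients of level $n$ are homogeneous of degree $n$ in $\cO[s,\tau]$, where $\tau$ and each $s_i$ have degree one. Replacing the factors by $MX$, the reversal of $MX$, and a segment, respectively, gives a path with signature $C(S(X),s,\tau)$, by \eqref{eq:chen}. We write
\[
\Ad_u\xi=u\xi u^{-1},\qquad(C,C')=CC'C^{-1}C'^{-1}.
\]

A \emph{weight} is an integer-valued function on letters, extended additively to words. For each $d$ we now specify two weights $\omega,\nu$ and an expression $C$. All values of $\omega$ and $\nu$ that are not mentioned are zero. For $d\ge3$ we take $s\in\R^d$, with indices read modulo $d$. For $d\ge7$ we put $q=\lfloor d/2\rfloor+1$, name $q$ of the letters $z_0,\dots,z_{q-1}$, fix a transcendental number $\theta$ such as $1/\pi$, and set
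\[
u_j(s)=\prod_{i=0}^{d-1}\exp\big(\theta^i s_{j+i}\,z_{i\bmod q}\big),
\]
with $i$ increasing from left to right.

\paragraph{(I) $d\ge29$.}
Name three more letters $f_+,f_0,f_-$, with $\nu(f_\pm)=\pm1$. There remain $k=\lceil d/2\rceil-4\ge11$ letters. Give $\lfloor k/2\rfloor$ of them $\omega=-1$ and the others $\omega=1$. Since $\lfloor k^2/4\rfloor\ge2k+8\ge d$, we can choose $d$ distinct pairs of letters $(a_j,v_j)$ with $\omega(a_j)=-1$ and $\omega(v_j)=1$. Let the linear map $F$ send $f_+$ to $f_0$, send $f_0$ to $f_-$, and kill the other letters. Put
\[
C=e^F\big(\Ad_ge^{\tau f_+}\big)\prod_{j=1}^d\Ad_{u_j(s)\exp(s_ja_j)g}e^{\tau v_j}.
\]

\paragraph{(II) $7\le d\le28$.}
Let $I=\{0,\lfloor d/2\rfloor\}$. As $d-q\ge3$, we can name three more letters $a$ and $v_j$, $j\in I$. Set $\omega(a)=-1$, $\omega(v_j)=1$ and
\[
C=\prod_{j\in I}\Ad_{u_j(s)}\big(e^{\tau a},\Ad_ge^{\tau v_j}\big).
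\]

\paragraph{(III) $3\le d\le6$.}
Name the letters $z_1,\dots,z_{d-2},a,v$. Let $k=\lceil d/(d-2)\rceil$, $\omega(a)=-1$ and $\omega(v)=k$. Split the coordinates of $s$ into $k$ blocks of size at most $d-2$, and let $P_is$ be the vector whose coordinates along $z_1,z_2,\dots$ are those of the $i$th block. Put $C=C_1$, where
\[
C_{k+1}=\Ad_ge^{\tau v},\qquad C_i=\Ad_{\exp(P_is)}(e^{\tau a},C_{i+1})\quad(1\le i\le k).
\]

\paragraph{(IV) $d=2$.}
Name the letters $a,v$, with $\omega(a)=-1$ and $\omega(v)=1$. Let $Ea=v$ and $Ev=0$. For $s\in\R^3$ put
\begin{align*}
Y_i&=\Ad_{\exp(s_ia)}(e^{\tau a},e^{\tau v}),&
B(s)&=(Y_1,(Y_2,(Y_3,e^{\tau v}))),\\
B'&=e^E\big(B(s)B(-s)^{-1}\big),&
B''&=(e^{\tau a},(B',e^{\tau v})),\\
\tilde C(\tau)&=(e^{\tau a},(B'',\Ad_ge^{\tau v})),&
C&=\tilde C(\tau)\tilde C(-\tau)^{-1}.
\end{align*}

\begin{definition}
Let $A$ be the diagonal map that multiplies each letter $l$ by $2^{\omega(l)}3^{\nu(l)}$. The \emph{twisted visibility transformation} $\Gamma_d(X)$ is the path in $\R^d$, started at the origin, given by the expression
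\[
A(g)\,g^{-1}\,C(g,s,1).
\]
Here $s=X_0$ if $d\ge3$, and $s=(X_0^1,X_0^2,1)$ if $d=2$.
\end{definition}

The number of pieces depends only on $d$. In particular the length of $\Gamma_d(X)$ is at most a constant, depending on $d$, times $1+|X_0|+\operatorname{length}(X)$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $d\ge2$, the transformation $\Gamma_d$ has type $(d,c_d)$, where
\[
\begin{array}{|c||c|c|c|c|c|}
\hline
d&2&3&4\le d\le6&7\le d\le28&d\ge29\\\hline
c_d&12&4&3&2&1\\\hline
\end{array}
\]
That is, every $X_0^\alpha\la S(X),w\ra$ is a fixed linear functional of the signature of $\Gamma_d(X)$ truncated at level $|\alpha|+|w|+c_d$.
\end{theorem}

The map $g\mapsto A(g)g^{-1}$ is an analogue of Lang's map for algebraic groups \cite{Lang}. It remembers $g$ only up to right multiplication by an element fixed by $A$. In exchange, it frees the directions of $\fL$ that are fixed by $A$. The loop $C$ writes into these directions every polynomial function of the forgotten element and of the position. Because products are stored directly, the delay does not accumulate when features are multiplied. The next theorem makes this precise. Call a word $w$ \emph{fixed} if $Aw=w$, and let $O(\tau^k)$ denote terms divisible by $\tau^k$.

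\begin{theorem}\label{thm:crit}
Let $A$ be diagonal with positive entries, and let $H=\{h\in G:A(h)=h\}$. Let $\cP\subset\R[s]$ be a subspace spanned by monomials. Let
\[
C=1+\tau^r\Lambda(g,s)+O(\tau^{r+\kappa}),\qquad1\le\kappa\le r,
\]
be an expression such that
\begin{enumerate}
\item[(a)] every coefficient of $\Lambda$ lies in $\cO\otimes\cP$;
\item[(b)] the coefficients of $\Lambda$ at fixed words, restricted to $H\times\R^m$, span $\cO|_H\otimes\cP$.
\end{enumerate}
Then for every homogeneous $\Phi\in\cO\otimes\cP$ of degree $n$ there is $\ell\in\cO_{n+r}$ with
\[
\ell\big(A(g)g^{-1}C(g,s,\tau)\big)=\tau^r\Phi(g,s)+\tau^{r+\kappa}\Psi(g,s,\tau),
\]
where $\Psi\in\cO[s,\tau]$ is homogeneous of degree $n-\kappa$, and is zero if $n<\kappa$.
\end{theorem}

The following lower bounds apply to arbitrary maps between path spaces.

\begin{theorem}\label{thm:lower}
Suppose that a transformation of paths in $\R^d$ has type $(D,c)$. Then $D\ge\max(d,2)$. If $c=0$, then $D\ge2d$. If $D=d\in\{2,3\}$, then $c\ge2$.
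\end{theorem}

The path $t\mapsto(X_t,tX_0)$ gives type $(2d,0)$, by the shuffle identity, and constant channels can always be added. Theorems \ref{thm:main} and \ref{thm:lower} therefore give the following.

\begin{corollary}\label{cor:class}
The least number of channels that allows a finite delay is $\max(d,2)$. For $d\ge29$, a transformation of type $(D,c)$ exists if and only if either $D\ge2d$, or $D\ge d$ and $c\ge1$.
\end{corollary}

The visibility and basepoint transformations only attach pieces to an end of the path. Without an extra channel this cannot succeed, which is why $\Gamma_d$ uses several copies of $X$.

\begin{theorem}\label{thm:ends}
For $x,y\in\R^d$, let $Q_x$ and $Q'_y$ be paths in $\R^d$ whose total increments depend continuously on $x$ and $y$. Then $X\mapsto Q_{X_0}*X*Q'_{X_1}$ does not have type $(d,c)$ for any $c$.
\end{theorem}

\subsection{The path from streamed data}\label{sec:disc}

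Let $X$ be the piecewise linear interpolation of $\mathbf x_1,\dots,\mathbf x_n$, and put $\delta_i=\mathbf x_{i+1}-\mathbf x_i$. Read the expression $A(g)g^{-1}C(g,s,1)$ from left to right. Output $M\delta_1,\dots,M\delta_{n-1}$ for a factor $M(g)$, output $-M\delta_{n-1},\dots,-M\delta_1$ for a factor $M(g)^{-1}$, and output the exponent for an exponential factor. The partial sums of this list form a stream whose interpolation is exactly $\Gamma_d(X)$.

For example, when $4\le d\le6$ there are ten copies of the data and sixteen further segments, so the new stream has $10n+7$ observations. When $d\ge29$ there are $2d+4$ copies and $2d^2+3d+1$ further segments.

\begin{rmk}
The longer stream need not be formed. One can compute the truncated signature of $X$ once and evaluate the expression in the truncated tensor algebra. The cost of the second step does not depend on $n$.
\end{rmk}

\section{Applications}\label{sec:app}

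\subsection{Size of the feature set}

Let $d\ge2$. By \eqref{eq:dim} below, $d^p\le\dim\cF_p\le8d^p$. The signature of $\Gamma_d(X)$ up to level $p+c_d$ has at most $2d^{p+c_d}$ coordinates. It is therefore within a factor independent of $p$ of the smallest feature vector that spans $\cF_p$. After the visibility transformation, the signature up to level $p+1$ has more than $(d+1)^{p+1}$ coordinates, which exceeds $\dim\cF_p$ by a factor exponential in $p$. For planar paths the growth falls from order $3^p$ to order $2^p$. This comparison is asymptotic and concerns complete truncated signatures. It does not apply to implementations that compute only selected coordinates.

\subsection{Separation of paths}

By construction, $S(\Gamma_d(X))$ is a function of $X_0$ and $S(X)$, and by Theorem \ref{thm:main} it determines both. Two paths of finite length have the same signature exactly when they are tree-like equivalent \cite{HL}. Hence $S(\Gamma_d(X))=S(\Gamma_d(Y))$ if and only if $X$ and $Y$ start at the same point and are tree-like equivalent. So $\Gamma_d$ separates precisely the same paths as $\gamma_{\mathbf I}$. The two also give the same linear models when all levels are allowed, namely $\bigcup_p\cF_p$.

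\section{Conclusion}\label{sec:con}

Absolute position can be encoded linearly in the signature, with bounded delay and no additional channel, in every dimension except one. For $d\ge29$ a delay of one level suffices and is necessary. For $2\le d\le28$ we have not determined the least delay, although it exceeds one when $d$ is $2$ or $3$. Our results are exact algebraic identities. We have not studied the conditioning of the recovering functionals or the empirical performance of the transformation.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Put $\phi(g)=A(g)g^{-1}$ and $W=\phi(g)C(g,s,\tau)$. Choose a homogeneous basis of $\fL$ consisting of eigenvectors of $A$. Let $y_i(g)$ be the coordinates of $\log g$ along the basis vectors with eigenvalues $\lambda_i\ne1$, and let $\chi_j(g)$ be those along the basis vectors with eigenvalue $1$. Then $\cO=\R[y,\chi]$, and the subgroup $H$ is the set where all $y_i$ vanish.

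\emph{Step 1: new coordinates.} Put $\beta_i=y_i\circ\phi$, which is homogeneous of the same degree as $y_i$. By the Baker--Campbell--Hausdorff formula,
\[
\log\phi(g)=(A-1)\log g+\text{brackets of $A\log g$ and $\log g$}.
\]
Thus $\beta_i$ is $(\lambda_i-1)y_i$ plus a polynomial, without linear term, in coordinates of lower degree. Likewise $\chi_j\circ\phi$ has no linear term. The change of variables is triangular, so $\cO=\R[\beta,\chi]$. On $H$ the $\beta_i$ vanish and the $\chi_j$ take arbitrary values. Hence the $\beta_i$ generate the ideal of functions in $\cO$ that vanish on $H$.

\emph{Step 2: equations for the image of $\phi$.} The function $\chi_j(gh)$ equals $\chi_j(g)+\chi_j(h)$ plus a polynomial in coordinates of $g$ and $h$ of lower degree. Given $g$, we can therefore choose $h\in H$, degree by degree, so that $\chi_j(gh)=0$ for all $j$. Moreover $\phi(gh)=\phi(g)$, and so $\beta(gh)=\beta(g)$. Write $\chi_j\circ\phi$ as a polynomial in $(\beta,\chi)$ and evaluate it at $gh$. This shows that $\chi_j\circ\phi=R_j(\beta)$ for a polynomial $R_j$ in $\beta$ alone. It is homogeneous for the given degrees, and by Step 1 it has no constant or linear term. The functions
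\[
\ell_j=\chi_j-R_j(y)\in\cO
\]
are homogeneous and satisfy $\ell_j\circ\phi=0$.

\emph{Step 3: expansion in $\tau$.} Each element of $\cO$ is the restriction to $G$ of a linear functional on tensor series, which we denote by the same symbol. Since $W=\phi(g)+\tau^r\phi(g)\Lambda+O(\tau^{r+\kappa})$, we get
\begin{equation}\label{eq:expand}
y_i(W)=\beta_i+O(\tau^r),\qquad\ell_j(W)=\tau^r\psi_j+O(\tau^{r+\kappa}),
\end{equation}
where $\psi_j=\ell_j(\phi(g)\Lambda)$. The function $\psi_j$ is homogeneous of degree $\deg\ell_j-r$, and by (a) it lies in $\cO\otimes\cP$.

If $g=h\in H$, then $W=C$ and $\log W=\tau^r\Lambda+O(\tau^{r+1})$. So $\Lambda(h,s)$ is a Lie series and $R_j(y(W))=O(\tau^{2r})$. It follows that $\psi_j(h,s)$ is the coordinate of $\Lambda(h,s)$ along the $j$th basis vector of eigenvalue $1$. These coordinates and the coefficients at fixed words are linear combinations of one another, since both describe the $A$-fixed part of $\Lambda(h,s)$. By (b), the restrictions of the $\psi_j$ span $\cO|_H\otimes\cP$.

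\emph{Step 4: the graded Nakayama argument.} By Steps 1 and 3, the given $\Phi$ is a linear combination of the $\psi_j$ plus a finite sum $\sum_i\beta_i\Phi_i$ with $\Phi_i\in\cO\otimes\cP$. Taking homogeneous parts, we may assume that each $\Phi_i$ is homogeneous of degree less than $n$. Induction on $n$ gives a finite sum
\[
\Phi=\sum_jN_j(\beta)\psi_j
\]
with polynomials $N_j$, in which each summand is homogeneous of degree $n$. Put $\ell=\sum_jN_j(y)\ell_j\in\cO_{n+r}$. By \eqref{eq:expand} and $\kappa\le r$, we have $\ell(W)=\tau^r\Phi+O(\tau^{r+\kappa})$. Since $\ell(W)$ is homogeneous of degree $n+r$, the remainder has the stated form.
\end{proof}

Three lemmas are needed to check condition (b). For a weight $\mu$, a \emph{$\mu$-excursion} is a word of weight zero, possibly empty, all of whose prefixes have weight at most zero. The first lemma is a form of the factorisation of Spitzer \cite{Spi}, as developed for words and free Lie algebras by Sch\"utzenberger \cite{Sch} and Viennot \cite{Vie}. The second is a standard fact about $\mathfrak{sl}_2$. We include proofs of both.

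\begin{lemma}\label{lem:exc}
Let $U^0\subset T$ be the unital subalgebra generated by the Lie polynomials of $\mu$-weight zero. The coefficients at $\mu$-excursions of length $n$ form a basis of the dual of the $n$th level of $U^0$.
\end{lemma}

\begin{proof}
Decompose $\fL=\fL^+\oplus\fL^0\oplus\fL^-$ by the sign of the weight. These are Lie subalgebras; let $U^+,U^0,U^-$ be the unital algebras they generate. By the Poincar\'e--Birkhoff--Witt theorem, multiplication $U^+\otimes U^0\otimes U^-\to T$ is bijective. In particular $T=U^0+\fL^+T+T\fL^-$. An excursion has no prefix of positive weight and no suffix of negative weight, so its coefficient vanishes on $\fL^+T+T\fL^-$. Hence the excursion coefficients are linearly independent on $U^0$.

It remains to count them. Cut a word at the first and the last place where the weight of a prefix is maximal. This is a bijection from words to triples $(w_+,w_0,w_-)$, where $w_+$ has greater weight than each of its proper prefixes, $w_0$ is an excursion, and all nonempty prefixes of $w_-$ have negative weight. This bijection and the decomposition of $T$ give two factorisations of $\sum_wt^{|w|}\rho^{\mu(w)}$ into three series with constant term $1$. In both, the other terms of the three factors carry positive, zero and negative powers of $\rho$, respectively. Taking logarithms and extracting the coefficient of $\rho^0$ shows that the middle factors agree. So the number of excursions of length $n$ is the dimension of the $n$th level of $U^0$.
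\end{proof}

\begin{lemma}\label{lem:sl2}
Let $E,F$ be mutually transposed linear maps of $\R^d$ with $(EF-FE)l=\mu(l)l$ for every letter $l$. Extend them to derivations of $T$. On tensors of a given level and weight, $F$ is injective if the weight is positive, and $E$ is injective if it is negative.
\end{lemma}

\begin{proof}
Make the words orthonormal. The two derivations are adjoint, and their commutator multiplies each word by its weight. So $\|F\xi\|^2-\|E\xi\|^2=k\|\xi\|^2$ when $\xi$ has weight $k$.
\end{proof}

From now on $E$ and $F$ act on tensors as derivations. Their exponentials are then the letter-by-letter actions of $e^E$ and $e^F$.

\begin{lemma}\label{lem:poly}
Let $d\ge7$, and let $b$ range over all words in $z_0,\dots,z_{q-1}$.
\begin{enumerate}
\item[(i)] The polynomials $s_j\la u_j(s),b\ra$, $1\le j\le d$, span the ideal $\mathfrak m$ of polynomials vanishing at $0$.
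\item[(ii)] The polynomials $\la u_j(s),b\ra$, $j\in\{0,\lfloor d/2\rfloor\}$, span $\R[s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $j$, write a monomial of degree $n$ as $s^\alpha=s_{j+i_1}\cdots s_{j+i_n}$ with $0=i_0\le i_1\le\dots\le i_n<d$. Call $j$ \emph{good} for $s^\alpha$ if $i_l-i_{l-1}<q$ for $1\le l\le n$. In that case take $b=z_{i_1\bmod q}\cdots z_{i_n\bmod q}$. Then
\[
\la u_j(s),b\ra=\sum_{\substack{0\le k_1\le\dots\le k_n<d\\k_l\equiv i_l\ (\mathrm{mod}\ q)}}c_k\,\theta^{k_1+\dots+k_n}\,s_{j+k_1}\cdots s_{j+k_n},
\]
with positive rational numbers $c_k$. Put $k_0=0$. Inductively $k_l\ge k_{l-1}\ge i_{l-1}>i_l-q$, and hence $k_l\ge i_l$. So a nonzero multiple of $\la u_j(s),b\ra$ has the form
\begin{equation}\label{eq:tri}
s^\alpha+\theta K_\alpha(\theta,s),
\end{equation}
where the polynomial $K_\alpha$ has rational coefficients and is homogeneous of degree $n$ in $s$.

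Let $n\ge1$. The indices occurring in $s^\alpha$ cut the cycle $\mathbb Z/d\mathbb Z$ into arcs of total length $d$. Let $j_0$ be the endpoint of a longest arc, in the increasing direction. All other arcs have length at most $d/2<q$. Therefore $j_0$ is good for $s^\alpha/s_{j_0}$, and the span in (i) contains a polynomial of the form \eqref{eq:tri}. If the longest arc has length less than $q$, then every $j$ is good for $s^\alpha$. Otherwise $j_0,j_0-1,\dots,j_0-q+1$ are good, and these $q$ consecutive residues include $0$ or $\lfloor d/2\rfloor$. So the span in (ii) also contains a polynomial of the form \eqref{eq:tri}.

In either case, choose one such polynomial for each monomial of degree $n$. Their determinant in the monomial basis is a rational polynomial in $\theta$ with constant term $1$. It is nonzero because $\theta$ is transcendental. Finally, the empty word gives the constants in (ii).
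\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify the hypotheses of Theorem \ref{thm:crit} in each of the four cases. In cases (I)--(III) we take $\cP=\R[s]$ and $\kappa=1$, so that (a) is automatic.

Say that $C$ has \emph{leading term} $\tau^r\Lambda$ if $C=1+\tau^r\Lambda+O(\tau^{r+1})$. Leading terms of equal order add under multiplication and change sign under inversion. Linear maps, and conjugation by expressions free of $\tau$, act on them in the obvious way. Also $(C,C')-1=[C-1,C'-1]C^{-1}C'^{-1}$, so the leading term of a group commutator is the bracket of the leading terms.

A word is fixed exactly when $\omega$ and $\nu$ both vanish on it. Let $\mu$ be $\omega$ or $\nu$, and let $h\in H$. Then $h$ and $\log h$ involve only fixed words, so each level of $h$ lies in the algebra $U^0$ of Lemma \ref{lem:exc}. Consequently
\begin{equation}\label{eq:span}
\cO|_H\text{ is spanned by the functions }\la h,w\ra,\text{ with $w$ a fixed $\mu$-excursion.}
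\end{equation}

We use two identities. First, let $v,v'$ be letters with $\mu(v)>0$, and let $w$ be a $\mu$-excursion. Then
\begin{equation}\label{eq:root}
\la\Ad_hv,\,wv'\ra=\delta_{v,v'}\la h,w\ra.
\end{equation}
Indeed, a contributing factorisation $wv'=w'vw''$ has $\mu(w'v)>0$, which forces $w''$ to be empty. Second, let $u\in G$ and the word $b$ involve only the letters $z_i$. Let $a,a'$ be letters of negative $\omega$-weight, and let the word $\bar w$ end in a letter of positive $\omega$-weight. Then for every series $\xi$,
\begin{equation}\label{eq:peel}
\la\Ad_u[a,\xi],\,b\,a'\bar w\ra=\delta_{a,a'}\la u,b\ra\la\xi,\bar w\ra.
\end{equation}
Indeed, the last letter of $\bar w$ excludes the term $u\xi au^{-1}$ and all nonconstant terms of $u^{-1}$. In the remaining product $ua\xi$, the displayed $a$ is the first letter that is not one of the $z_i$.

In each case let $\cE$ be the span of the functions $\la\Lambda(h,s),w\ra$ on $H\times\R^m$, with $w$ fixed.

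\medskip\noindent\emph{Case (I).} Here $r=1$ and
\[
\Lambda=e^F(\Ad_gf_+)+\sum_{j=1}^d\Ad_{u_j}e^{s_j\ad a_j}\Ad_gv_j.
\]
Take $g=h\in H$ and expand the exponentials. The $i$th term of the first has weights $(\omega,\nu)=(0,1-i)$, and the $i$th term of each of the others has weights $(1-i,0)$. So the fixed part of $\Lambda$ is $\Lambda_1+\Lambda_2$, where
\[
\Lambda_1=F(\Ad_hf_+),\qquad\Lambda_2=\sum_{j=1}^ds_j\Ad_{u_j}[a_j,\Ad_hv_j].
\]
Consider the fixed word $b\,a_jwv_j$, where $b$ is a word in the $z_i$ and $w$ is a fixed $\omega$-excursion. In this word, every occurrence of $f_+$, $f_0$ or $f_-$ follows a prefix of negative $\omega$-weight. In contrast, every word of $\Ad_hf_+$ has such a letter immediately after a prefix of $\omega$-weight zero. The same holds for $\Lambda_1$, because $F$ only replaces one of these three letters by another. So $\la\Lambda_1,b\,a_jwv_j\ra=0$. The pairs $(a_j,v_j)$ are distinct, and therefore \eqref{eq:peel} and \eqref{eq:root} give
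\[
\la\Lambda,b\,a_jwv_j\ra=s_j\la u_j(s),b\ra\la h,w\ra.
\]
By \eqref{eq:span} and Lemma \ref{lem:poly}(i), $\cE$ contains $\cO|_H\otimes\mathfrak m$.

In particular $\cE$ contains all coefficients of $\Lambda_2$, and hence all coefficients of $\Lambda_1$. The map $F$ and its transpose satisfy Lemma \ref{lem:sl2} with $\mu=\nu$, and $\Ad_hf_+$ has $\nu$-weight $1$. Applying a left inverse of $F$ on each level, we find that $\cE$ contains all coefficients of $\Ad_hf_+$. By \eqref{eq:root} and \eqref{eq:span} with $\mu=\nu$, these span $\cO|_H$. This proves (b).

\medskip\noindent\emph{Case (II).} Here $r=2$ and $\Lambda=\sum_{j\in I}\Ad_{u_j}[a,\Ad_gv_j]$. For an $\omega$-excursion $w$, identities \eqref{eq:peel} and \eqref{eq:root} give
\[
\la\Lambda(h,s),b\,awv_j\ra=\la u_j(s),b\ra\la h,w\ra.
\]
Now (b) follows from \eqref{eq:span} and Lemma \ref{lem:poly}(ii).

\medskip\noindent\emph{Case (III).} Here $r=k+1$, which is $4$ for $d=3$ and $3$ for $4\le d\le6$, and
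\[
\Lambda=\Ad_{\exp(P_1s)}\ad a\cdots\Ad_{\exp(P_ks)}\ad a\,\Ad_gv.
\]
Let $b_1,\dots,b_k$ be words in the $z_i$, and let $w$ be an $\omega$-excursion. The word $b_1a\cdots b_ka\,wv$ is fixed. Applying \eqref{eq:peel} $k$ times and then \eqref{eq:root} gives
\[
\la\Lambda(h,s),b_1a\cdots b_ka\,wv\ra=\la h,w\ra\prod_{i=1}^k\la e^{P_is},b_i\ra.
\]
Every monomial in $s$ is a multiple of such a product over $i$. So (b) follows from \eqref{eq:span}.

\medskip\noindent\emph{Case (IV).} Let $\cP$ be the span of the monomials of odd degree in $s_1,s_2,s_3$. Put $v^{(k)}=(\ad a)^kv$. The leading term of $Y_i$ is $\tau^2\sigma_i$ with $\sigma_i=\sum_{k\ge0}s_i^kv^{(k+1)}/k!$. The leading terms of $B,B',B'',\tilde C$ are $\tau^7\xi$, $\tau^7\eta$, $\tau^9\zeta$, $\tau^{11}\tilde\Lambda$, where
\[
\xi=[\sigma_1,[\sigma_2,[\sigma_3,v]]],\quad
\eta=e^E\big(\xi(s)-\xi(-s)\big),\quad
\zeta=[a,[\eta,v]],\quad
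\tilde\Lambda=[a,[\zeta,\Ad_gv]].
\]
The terms of order $12$ cancel in $\tilde C(\tau)\tilde C(-\tau)^{-1}$. So we may take $r=11$, $\kappa=2$ and $\Lambda=2\tilde\Lambda$. The series $\eta$, $\zeta$ and $\Lambda$ are odd in $s$, which gives (a).

We first show that the coefficients of $\eta$ at excursions span $\cP$. With $a<v$, the lexicographically least word of $v^{(k_1)}\cdots v^{(k_n)}$ is $a^{k_1}v\cdots a^{k_n}v$. These products are therefore linearly independent. When $\xi$ is expanded in them, the terms with last factor $v^{(0)}$ come only from $\sigma_1\sigma_2\sigma_3v$. Hence the coefficient of $v^{(k_1+1)}v^{(k_2+1)}v^{(k_3+1)}v^{(0)}$ is $\prod_is_i^{k_i}/k_i!$. Let $\xi_n$ be the part of $\xi$ of degree $n$ in $s$. It follows that its word coefficients span all homogeneous polynomials of degree $n$.

Each word of $\xi_n$ has four letters $v$ and $n+3$ letters $a$. So $\xi_n$ has level $n+7$ and weight $1-n$. As $E$ raises the weight by $2$, the weight-zero part of $\eta$ is
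\[
2\sum_{j\ge0}E^j\xi_{2j+1}/j!,
\]
whose summands lie in different levels. By Lemma \ref{lem:sl2} with $\mu=\omega$, the map $E^j$ is injective on tensors of weight $-2j$. So the coefficients of this series span $\cP$. It is a Lie series of weight zero, and by Lemma \ref{lem:exc} the coefficients $\la\eta,w_1\ra$ at nonempty excursions $w_1$ already span $\cP$. Such a word $w_1$ begins with $a$, and so
\begin{equation}\label{eq:graft}
\la\zeta,aw_1v\ra=\la\eta v-v\eta,w_1v\ra=\la\eta,w_1\ra.
\end{equation}

Now let $w$ be any excursion, and put $Z=\Ad_hv$ and $\bar w=aw_1v\,wv$. The word $a\bar w$ is fixed and ends in $v$, so $\la\tilde\Lambda,a\bar w\ra=\la\zeta Z-Z\zeta,\bar w\ra$. The series $Z$ has weight $1$, and $\zeta$ has no constant term. No proper prefix of $\bar w$ has weight $1$, so $Z\zeta$ contributes nothing. In $\zeta Z$, the part of $\bar w$ supplied by $\zeta$ is a nonempty prefix of weight zero, and every such prefix begins with $aw_1v$. By \eqref{eq:root},
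\[
\la\tilde\Lambda(h,s),a\bar w\ra=\sum_{w=w'w''}\la\zeta,aw_1vw'\ra\la h,w''\ra,
\]
where the sum is over factorisations into two excursions.

We deduce by induction on $|w|$ that $\la h,w\ra\cP\subset\cE$. The terms with $w'$ nonempty lie in $\cE$ by the induction hypothesis. So does the remaining term, which is $\la\eta,w_1\ra\la h,w\ra$ by \eqref{eq:graft}. Varying $w_1$ completes the induction, and \eqref{eq:span} gives (b).

\medskip\noindent\emph{End of the proof.} We argue by induction on $p$, with $\cF_p=0$ for $p<0$. Let $|\alpha|+|w|=p$.

For $d\ge3$, apply Theorem \ref{thm:crit} to $\Phi=s^\alpha\la g,w\ra$, and set $g=S(X)$, $s=X_0$ and $\tau=1$. This gives $\ell\in\cO_{p+r}$ with
\begin{equation}\label{eq:final}
\ell\big(S(\Gamma_d(X))\big)-X_0^\alpha\la S(X),w\ra\in\cF_{p-1}.
\end{equation}
Here $r=c_d$, and the induction hypothesis applies to the remainder.

For $d=2$, take $\Phi=s_1^{\alpha_1}s_2^{\alpha_2}s_3^\varepsilon\la g,w\ra$, where $\varepsilon\in\{0,1\}$ makes $|\alpha|+\varepsilon$ odd. Its degree is at most $p+1$. So $\ell$ has level at most $p+12$, and $\Psi$ has degree at most $p-1$ because $\kappa=2$. Setting $s=(X_0^1,X_0^2,1)$ and $\tau=1$ gives \eqref{eq:final} again, and the induction closes.
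\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Translating a path changes $X_0$ arbitrarily and leaves $S(X)$ unchanged. So the functions that define $\cF_p$ are linearly independent, and
\begin{equation}\label{eq:dim}
\dim\cF_p=\sum_{k+n\le p}\binom{k+d-1}{k}d^n=d^p\sum_{k+i\le p}\binom{k+d-1}{k}d^{-k-i}.
\end{equation}
For $d\ge2$, the last sum increases from $1$ to $(1-1/d)^{-d-1}\le8$ as $p\to\infty$.

Type $(D,c)$ requires $\dim\cF_p\le\sum_{n\le p+c}D^n$ for all $p$. Letting $p\to\infty$ gives $D\ge d$. For $d=1$ the left side grows quadratically, so $D\ge2$. If $c=0$, the case $p=1$ reads $1+2d\le1+D$. If $D=d\ge2$, dividing by $d^p$ and passing to the limit gives $d^c\ge(1-1/d)^{-d}$. The right side is $4$ for $d=2$ and $27/8$ for $d=3$, so $c\ge2$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ends}]
The total increment of the transformed path is a continuous function $\R^{2d}\to\R^d$ of $(X_0,X_1)$. By invariance of domain it takes the same value at two distinct points $(x,y)$ and $(x',y')$. Let $X$ be the segment from $x$ to $y$, and let
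\[
X'=\overleftarrow{Q_{x'}}*Q_x*X*Q'_y*\overleftarrow{Q'_{y'}},
\]
started at $x'$. The equality of increments says that $X'$ ends at $y'$. By \eqref{eq:chen}, the transforms of $X$ and $X'$ have the same signature. But the coordinates of both endpoints belong to $\cF_1$, and they distinguish $X$ from $X'$.
\end{proof}

\end{document}
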